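# Recovering a principal component at and below the spectral threshold from the eigenvectors near the edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spiked covariance model with $N$ variables, at a small distance $\delta\ge0$ below the threshold $\gamma_c$ at which the top empirical eigenvector becomes informative. The entries of the principal component are drawn independently from a known bounded law with zero mean and unit variance. When the squared third moment of this law exceeds $2\gamma_c$, we prove that it suffices to search over the overlaps with the top $O(\delta^3N+\log N)$ empirical eigenvectors. The prior then brings in the lower eigenvectors, scale after scale, until a non-vanishing overlap is reached. The running time, $N^Ce^{C\delta^3N}$, is polynomial at the threshold and in a window of width $(\log N/N)^{1/3}$ below it. Conversely, when $\delta^3N\to\infty$, polynomials of degree $c\,\delta^3N$ in the eigenvector entries cannot separate the prior from the uniform one, whatever their dependence on the eigenvalues.

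## Introduction

Principal component analysis (PCA) fails when the number $T$ of samples is too small compared with the number $N$ of variables. In the spiked covariance model, with $r=N/T$ and one population eigenvalue $\gamma>1$, the top empirical eigenvector is asymptotically orthogonal to the true component as soon as $\gamma\le\gamma_c=1+\sqrt r$ [3,4].

Monasson and Villamaina [1] pointed out that the lower eigenvectors remain informative in this regime. They proposed to search over the $2^{N-1}$ signs of the overlaps between these eigenvectors and the component, and to keep the candidate that best fits a prior (see also [2]). Their simulations, made for localized components, showed the largest gain close to $\gamma_c$. This raises the question of how many overlaps really have to be searched for, and so of what it costs to cross the threshold.

We address this question for delocalized components with independent, centered entries. For such priors the Bayes-optimal error is known [5,6], and exhaustive search can succeed below $\gamma_c$ [6,7]. The message-passing guarantees of [8,9] start above the threshold. At a fixed distance below it, low-degree calculations, made mostly for the Wigner version of the model, point to an exponential cost [10–13]. Subexponential algorithms are known when the fraction of nonzero entries vanishes [14]. We know of no earlier result, for a fixed prior, in which the exponential rate tends to zero as $\gamma\to\gamma_c$, or in which a non-vanishing overlap is reached in polynomial time at $\gamma_c$.

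In this Letter we prove both, for bounded priors that are skewed enough, with a rate $O((\gamma_c-\gamma)^3)$. We also prove a low-degree bound at the same scale. The condition on the skewness is the one under which the replica solution has a discontinuous transition [5].

Our iteration is a variant of orthogonal approximate message passing [15], analyzed by the conditioning method [16], and the top eigenvectors play a role like that of the seed in spatial coupling [17]. The main difficulty is that the initial squared overlap can be as small as about $N^{-1/3}$, so that of order $\log N$ iterations are needed. We orthogonalize the iterates exactly and enumerate a bounded number of bits per step, which prevents errors from accumulating.

## The spiked covariance model

Let $\mu$ be a law on $\mathbb R$ with bounded support, mean $0$, variance $1$ and third moment $\mu_3$. Draw $x_1,\dots,x_N$ independently from $\mu$ and put $\xi=x/|x|$ (any unit vector if $x=0$). Fix $r\in(0,1)$. We observe $T=\lfloor N/r\rfloor$ independent centered Gaussian vectors with covariance
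$$\mathbf C=I+(\gamma-1)\xi\xi^\top,\qquad \gamma=\gamma_c-\delta .$$
The distance $\delta\ge0$ may depend on $N$.

The sample covariance matrix is $\hat{\mathbf C}=O\Lambda O^\top$, with eigenvalues in decreasing order and independent random signs on the eigenvectors. The overlaps of [1] are the entries of $w=O^\top\xi$. The eigenvalues are independent of $\xi$. Given $\xi$ and $\Lambda$, the density of $O$ with respect to Haar measure is proportional to
$$\exp\big(\tfrac12\theta T\,w^\top\Lambda w\big),\qquad \theta=1-1/\gamma. \tag{1}$$

For a scalar $x\sim\mu$ and a standard Gaussian $Z$, let $f_s(y)=\mathbb E[x\mid\sqrt s\,x+Z=y]$ and $F(s)=\mathbb E f_s(\sqrt s\,x+Z)^2$. The function $F$ is continuous, increasing and smaller than $1$. It satisfies $F(s)=s+(\mu_3^2/2-1)s^2+O(s^3)$ [18]. Define
$$S(q)=\frac q{1+\sqrt r\,q},\qquad H(q)=\frac q{1-q}-S(q)=\frac{\gamma_c\,q^2}{(1-q)(1+\sqrt r\,q)} . \tag{2}$$
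The state evolution map at $\gamma_c$ is
$$\Psi(q)=F(S(q))=q+(\mu_3^2/2-\gamma_c)q^2+O(q^3).$$
If $\mu_3^2>2\gamma_c$, it has a smallest positive fixed point $q_c<1$, and $\Psi(q)>q$ on $(0,q_c)$.

**Theorem 1.** *Assume $\mu_3^2>2\gamma_c$ and fix $0<q<q_c$. There are constants $\delta_0,C>0$ and an algorithm, using the knowledge of $\mu$ and $\gamma$, with the following property. For every sequence $\delta\in[0,\delta_0]$ it performs at most $N^Ce^{C\delta^3N}$ operations and returns a unit vector $\hat\xi$ such that $(\hat\xi\cdot\xi)^2\ge q$ with probability tending to one.*

We count real arithmetic operations, and treat a diagonalization or the evaluation of a scalar function such as $f_s$ as having polynomial cost. The running time is polynomial if $\delta=O((\log N/N)^{1/3})$. It is $e^{O(N^{1-3a})}$ if $\delta=N^{-a}$ with $0<a<1/3$.

For $r=0.5$, the value used in [1], the hypothesis holds for every standardized Bernoulli law with parameter at most $0.16$. When $q_c$ is the only positive fixed point of $\Psi$, it is the Bayes-optimal squared overlap at $\gamma_c$ [6]. In that case the algorithm comes arbitrarily close to the optimum at a point where the overlap of PCA vanishes.

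Let $\mathbb E_0$ refer to the model with the same $\gamma$ in which $\xi$ is uniform on the sphere. The eigenvalues have the same law in both models.

**Theorem 2.** *For any $\mu$ as above, skewed or not, there is $c>0$ such that the following holds if $\delta\le c$ and $\delta^3N\to\infty$. With probability tending to one over $\Lambda$, every polynomial $P$ of degree at most $c\,\delta^3N$ in the entries of $O$, with coefficients depending arbitrarily on $\Lambda$, satisfies*
$$\big|\mathbb E[P\mid\Lambda]-\mathbb E_0[P\mid\Lambda]\big|\le o(1)\sqrt{\operatorname{Var}_0(P\mid\Lambda)},$$
*where $o(1)$ does not depend on $P$.*

Every entry of a spectral projector or of a resolvent has degree two in this class, so diagonalization is granted for free. Like other low-degree bounds [10], Theorem 2 concerns a testing problem. It is evidence that the exponent in Theorem 1 has the right order, and not an unconditional bound on running time.

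## Overlaps of the empirical eigenvectors near the edge

From now on $r$ is the exact ratio $N/T$ of the sample in use, and $\gamma_c$ and $\delta$ refer to this ratio. All constants are uniform when it varies in a small neighborhood of its nominal value. Constants implicit in $O(\varepsilon)$, or written $C\varepsilon$, do not depend on $\varepsilon$.

Let $\rho$ be the Marchenko–Pastur density, with edges $\lambda_\pm=(1\pm\sqrt r)^2$. Its Stieltjes transform $g(z)=\int\rho(\lambda)\,d\lambda/(z-\lambda)$ solves
$$rzg^2+(1-r-z)g+1=0,\qquad\text{that is,}\qquad z=\frac1g+\frac1{1-rg}. \tag{3}$$
Put $p=\sqrt r\,\gamma_c$, so that $p\,g(\lambda_+)=1$. At $\gamma_c$ the overlap function of [1] is $W^2(\lambda)=p/(\lambda_+-\lambda)$. Define
$$M(z)=\int\frac{W^2(\lambda)\rho(\lambda)}{z-\lambda}\,d\lambda=\frac{1-p\,g(z)}{z-\lambda_+}.$$
For $z=\lambda_++\kappa$ with $\kappa>0$ bounded, we have $M\asymp|g'|\asymp\kappa^{-1/2}$ and $|M'|\asymp\kappa^{-3/2}$.

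If $z=\lambda_++ph$ and $q=1-p\,g(z)$, then
$$h=H(q),\qquad \frac{hM(z)^2}{h|M'(z)|+|g'(z)|}=q . \tag{4}$$
The first identity follows from (3). For the second, $-M'=(pg'+M)/(ph)$, so the denominator equals $M/p$.

**Lemma 1.** *Fix $\kappa_{\max}$ and a small $\varepsilon>0$. Let $K_0=N\kappa_0^{3/2}\to\infty$, and consider the grid of points $\kappa_l=(1+\varepsilon)^l\kappa_0\le\kappa_{\max}$, $l\ge0$. With probability tending to one, the following holds for all $\kappa$ on the grid, with $z=\lambda_++\kappa$ and $D=(z-\Lambda)^{-1}$.*

*(a) $0\prec D\preceq2/\kappa$, $\ \operatorname{tr}D/N=g(z)+O(\varepsilon\sqrt\kappa)$, and $\operatorname{tr}D^2/N=(1+O(\varepsilon))|g'(z)|$.*

*(b) If $\delta\le\varepsilon\sqrt{\kappa_0}$, then $w^\top Dw=(1+O(\varepsilon))M(z)$ and $w^\top D^2w=(1+O(\varepsilon))|M'(z)|$.*

The proof is in the Appendix. The next lemma shows that, for $K$ large compared with $\delta^3N$, the top $K$ eigenvectors carry a squared overlap of order at least $(K/N)^{1/3}$. This is the origin of the cubic law.

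**Lemma 2.** *Suppose that (a) and (b) hold. For every $A$ there is $C_A$ such that, if $\kappa_0$ is small enough and $K=\lceil C_AK_0\rceil$, then $\sum_{m\le K}w_m^2\ge A\sqrt{\kappa_0}$.*

*Proof.* Take a grid point $\kappa$ and consider the eigenvalues larger than $\lambda_+-B\kappa$. Their number is at most $(B+1)^2\kappa^2\operatorname{tr}D^2\le C(B+1)^2N\kappa^{3/2}$.

The other eigenvalues contribute at most $w^\top Dw/(B\kappa)\le C\kappa^{-3/2}/B$ to $w^\top D^2w$. For a large constant $B$ this is less than half of the total. Since $D\preceq2/\kappa$, the selected eigenvectors carry a squared overlap at least $c\sqrt\kappa$. Choose $\kappa/\kappa_0$ to be a large constant. ∎

## Inference of the principal component with prior knowledge

The algorithm explores a tree of guesses and produces a list of candidates. We first fix its parameters.

Choose $q<q'<q''<q_c$. Choose an even, smooth, compactly supported function $\varphi_0$ such that
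$$\mathbb E\varphi_0(Z)^2=1,\qquad \big(\tfrac12\mu_3\,\mathbb E\varphi_0''(Z)\big)^2>\gamma_c . \tag{5}$$
This is possible because $\mathbb E\varphi_0''(Z)=\mathbb E[(Z^2-1)\varphi_0(Z)]$. When $\varphi_0$ approaches $(Z^2-1)/\sqrt2$ in $L^2$, the second expression in (5) tends to $\mu_3^2/2$.

Small constants $s_*$, $\varepsilon$, $\varepsilon'$ and $\delta_0$ will be chosen in this order. Set
$$\kappa_0=\delta^2/\varepsilon^2+(\log N/N)^{2/3},\qquad \kappa_{\max}=2p/(1-q').$$
Take $K$ from Lemma 2 with $A=4/\sqrt p$. Then $K=O(\delta^3N+\log N)$.

Each branch builds orthonormal vectors $a_1,a_2,\dots$ together with their images $b_j=Oa_j$. To real numbers $\tau_1,\dots,\tau_j$ we associate
$$u_i=1+\sum_{l\le i}\tau_l^2,\qquad c_i=\frac{\tau_i}{\sqrt{u_{i-1}u_i}},\qquad \rho_i=\sqrt{\frac{u_i}{u_{i-1}}},\qquad s=\sum_{i\text{ odd}}\tau_i^2,\qquad h=\sum_{i\text{ even}}\tau_i^2, \tag{6}$$
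with $u_0=1$, and the vectors
$$R=\sum_{i\text{ odd}}\tau_i\Big(\rho_ib_i+\tau_i\sum_{l<i}c_lb_l\Big),\qquad Y=\sum_{i\text{ even}}\tau_i\Big(\rho_ia_i+\tau_i\sum_{l<i}c_la_l\Big).$$
A hat indicates that a quantity is computed from guesses $\hat\tau_i$ instead.

**Step 1.** Guess a nonzero $y\in\mathbb Z^K$ with $|y|\le3\sqrt K$. Put $a_1=(y,0,\dots,0)/|y|$.

**Even steps.** Compute $v=\varphi(\sqrt{N/\hat s}\,\hat R)/\sqrt N$, applying $\varphi$ entrywise. Here $\varphi=\varphi_0$ if $\hat s<s_*$, and $\varphi=f_{\hat s}$ otherwise. Let $b_j$ be the normalized component of $v$ orthogonal to $b_1,\dots,b_{j-1}$.

**Odd steps $j\ge3$.** Compute $v=D\hat Y/\sqrt{\hat h}$, where $D$ corresponds to the grid point nearest to $p\hat h$. Let $a_j$ be the normalized component of $v$ orthogonal to $a_1,\dots,a_{j-1}$.

If the orthogonal component vanishes, a new unit vector is chosen by a fixed rule. A branch is abandoned if it requires a division by $\hat s=0$ or $\hat h=0$.

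After each step, add to the list the normalized vectors $\sum_{i<j}\hat c_ib_i+tb_j$, for $t\in\varepsilon\mathbb Z\cap[-1,1]$. Then guess an integer $n_j$ and a number $\hat\tau_j\in\varepsilon'2^{n_j}\mathbb Z$ such that
$$N^{-1}\le2^{n_j}\le2/\sqrt{1-q'},\qquad |\hat\tau_j|\le2^{n_j},\qquad n_j\ge n_{j-2}\ \ (j\ge3).$$
Every branch ends after $J=\lceil C\log N\rceil$ steps.

There are $e^{O(K)}$ choices at step 1. Since $n_j$ is monotone along each parity, there are $2^{O(J+\log N)}$ sequences $(n_j)$. Each of them allows $(C/\varepsilon')^J$ sequences $(\hat\tau_j)$. The size of the list and the running time are therefore at most $N^Ce^{C\delta^3N}$.

## Propagation from the edge into the bulk

We now single out one branch, using the unknown $\xi$, and show that it succeeds.

Let $c_j=a_j\cdot w=b_j\cdot\xi$ and $\omega_j=\sum_{i\le j}c_i^2$. Thus $\omega_j$ is the squared norm of the projection of $\xi$ on the span of $b_1,\dots,b_j$. We follow the branch until $\omega_j\ge q'$, and say that it then stops. Before that, define $\tau_j$ so that (6) holds with these $c_j$. This means $u_j=1/(1-\omega_j)$, and gives
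$$s+h=\frac{\omega_j}{1-\omega_j}. \tag{7}$$
Define $q_h$ by $H(q_h)=h$. Define $q_s$ by $S(q_s)=s$, with $q_s=1$ if $s>S(1)$. As $s+h$ is bounded, $s\asymp q_s$ and $h\asymp q_h^2$.

At step 1 we obtain $y$ by rounding the vector of length $2\sqrt K$ parallel to $(w_1,\dots,w_K)$. Lemma 2 gives $\omega_1\ge2\sqrt{\kappa_0/p}$, and $q_s\ge\omega_1$.

After each odd step we take the smallest $n_j$ with $2^{n_j}\ge\sqrt s$, and after each even step the smallest $n_j$ with $2^{n_j}\ge\sqrt h$. We obtain $\hat\tau_j$ by rounding $\tau_j$ towards zero.

**Lemma 3.** *There is $\eta\in(0,1)$, independent of $\varepsilon$, such that for suitable constants the following holds with probability tending to one. Every even step that does not stop the branch yields $q_h\ge(1+3\eta)q_s$. Every odd step $j\ge3$ that does not stop it yields $q_s\ge q_h/(1+\eta)$.*

*Proof.* We argue by induction on the step, on a single event of probability tending to one. If the claim holds for the earlier steps, then $q_s$ and $q_h$ have grown by a factor at least $1+\eta$ in every round of two steps. This has three consequences.

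- The quantity used at step $j$, namely $q_s$ for even $j$ and $q_h$ for odd $j$, is at least $c(1+\eta)^{j/2}\sqrt{\kappa_0}$. Moreover $ph\ge pq_h^2\ge4\kappa_0$ at odd steps, so the grid contains a point $\kappa=(1+O(\varepsilon))ph$.
- We have $h\le Cs$ before an even step, and $s\le C\sqrt h$ before an odd step.
- The squared rounding errors are dominated by a geometric series. Taking $\varepsilon'/\varepsilon$ small, depending on $\eta$, we obtain
$$\sum_{i\text{ odd}}(\hat\tau_i-\tau_i)^2\le\varepsilon^2s,\qquad\sum_{i\text{ even}}(\hat\tau_i-\tau_i)^2\le\varepsilon^2h. \tag{8}$$

*Two Gaussian channels.* By (1), given $x,\Lambda,w$, the matrix $O$ is Haar distributed subject to $Ow=\xi$. The vector chosen at step $j$ is a function of $x,\Lambda,w$ and the earlier pairs $(a_i,b_i)$. Given all these data, $O$ is Haar distributed subject to the further constraints $Oa_i=b_i$, $i<j$. Hence, for odd $j$,
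$$b_j=\frac{c_j}{1-\omega_{j-1}}\Big(\xi-\sum_{l<j}c_lb_l\Big)+\sqrt{\frac{1-\omega_j}{1-\omega_{j-1}}}\;\zeta_j ,$$
where $\zeta_j$ is uniform on the unit sphere orthogonal to $\xi,b_1,\dots,b_{j-1}$. Equivalently,
$$\rho_jb_j+\tau_j\sum_{l<j}c_lb_l=\tau_j\xi+\zeta_j . \tag{9}$$
For even $j$ the same identity holds with $a$ and $w$ in place of $b$ and $\xi$.

On an enlarged probability space, $\zeta_j$ is the normalized projection of a vector $G_j\sim\mathcal N(0,I/N)$. The $G_j$, $j\le J$, are independent of each other and of $x,\Lambda,w$; we complete the sequence independently after the branch stops.

Since $\mathbb E|\zeta_j-G_j|^2\le Cj/N$, Markov's inequality shows that $|\zeta_j-G_j|^2\le j^3K_0^{1/2}/N$ for all $j$, with probability $1-O(K_0^{-1/2})$. Replacing the $\zeta_i$ by the $G_i$ in a combination with unit coefficient vector therefore costs at most $j^2K_0^{-1/4}\kappa_0^{3/4}$. By the first consequence above, this is $o(s^{3/2})$ at even steps and $o(h^{3/4})$ at odd steps, uniformly in $j$.

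From (6) and (8) we get $|\hat c-c|\le C\varepsilon\sqrt{s+h}$ in Euclidean norm. We also get $|\hat\rho_i-\rho_i|\le C\varepsilon s$ for odd $i$, and $|\hat\rho_i-\rho_i|\le C\varepsilon h$ for even $i$. By (9) and the Cauchy–Schwarz inequality,
$$\Big|\hat R-\sum_{i\text{ odd}}\hat\tau_i(\tau_i\xi+\zeta_i)\Big|\le C\varepsilon s\sqrt{s+h},$$
and likewise for $\hat Y$, with $h\sqrt{s+h}$ on the right.

Write $G\nu=\sum_i\nu_iG_i$. Using the second consequence above, we obtain before an even step
$$\hat R/\sqrt{\hat s}=\alpha\xi+G\nu+e,\qquad \alpha=(1+O(\varepsilon))\sqrt s,\quad|\nu|=1,\quad|e|\le C\varepsilon s, \tag{10}$$
and before an odd step
$$\hat Y/\sqrt{\hat h}=\alpha w+G\nu+e,\qquad \alpha=(1+O(\varepsilon))\sqrt h,\quad|\nu|=1,\quad|e|\le C\varepsilon h^{3/4}. \tag{11}$$
The constants in these bounds do not grow with $j$. The vector $\nu$ depends on the $G_i$, so the estimates that follow are made uniform in $\nu$.

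*Odd steps.* The grid point $\kappa_l$ can only be used during the first $t_l=C_\varepsilon(l+1)$ steps. Put $K_l=N\kappa_l^{3/2}$, and let $G$ be the matrix with columns $G_1,\dots,G_{t_l}$. Conditionally on $(\Lambda,w)$ satisfying Lemma 1,
$$\mathbb E|G^\top Dw|^2\le\frac{Ct_l}{K_l},\qquad \mathbb E|G^\top D^2w|^2\le\frac{Ct_l}{\kappa_l^2K_l},\qquad \mathbb E\Big\|G^\top D^2G-\frac{\operatorname{tr}D^2}N I\Big\|_F^2\le\frac{Ct_l^2}{\kappa_lK_l}.$$
We have $\sum_lt_l^2/K_l\to0$. So, with probability tending to one, these three norms are at most $\varepsilon$, $\varepsilon/\kappa_l$ and $\varepsilon/\sqrt{\kappa_l}$ for every $l$.

In (11), $|De|\le C\varepsilon h^{-1/4}$ and $|w^\top De|\le|Dw||e|\le C\varepsilon$. Since $\sqrt h\,M\asymp1$ and $h|M'|+|g'|\asymp h^{-1/2}$, Lemma 1 gives
$$v\cdot w=(1+O(\varepsilon))\sqrt h\,M,\qquad |v|^2=(1+O(\varepsilon))\big(h|M'|+|g'|\big),$$
with all functions evaluated at $\lambda_++ph$. The vector $v$ lies in the span of $a_1,\dots,a_j$. By (4),
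$$\omega_j\ge(v\cdot w)^2/|v|^2\ge(1-C\varepsilon)q_h .$$
If $q_h\ge q''$, the branch stops. Otherwise (2) and (7) show that the new value of $s$ is at least $S(q_h)-C\varepsilon q_h$. Thus $q_s\ge(1-C\varepsilon)q_h$, which proves the claim for small $\varepsilon$.

*Even steps.* Put $Z_k(\nu)=\sqrt N(G\nu)_k$ and $y_k=\alpha x_k+Z_k(\nu)$. Consider the averages over $k\le N$ of
$$x_k\varphi(y_k),\qquad\varphi(y_k)^2,\qquad\varphi(y_k)Z_k(\nu'),\qquad Z_k(\nu')^2 .$$
With probability tending to one they are within $N^{-2/5}$ of their means. This holds uniformly over unit vectors $\nu,\nu'\in\mathbb R^J$, bounded $\alpha$, and $\varphi\in\{\varphi_0\}\cup\{f_t:t\le C\}$. Indeed, Bernstein's inequality gives a failure probability $e^{-cN^{1/5}}$ at each parameter value, and a net of size $e^{C\log^2N}$ suffices.

Moreover $|x|/\sqrt N=1+O(N^{-2/5})$ with probability tending to one, and $N^{-2/5}=o(s)$. The functions $\varphi$ are uniformly Lipschitz. Hence (10) gives
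$$v\cdot\xi=\mathbb E[x\varphi(\alpha x+Z)]+O(\varepsilon s),\qquad |v|^2=\mathbb E\varphi(\alpha x+Z)^2+O(\varepsilon s), \tag{12}$$
and, by Gaussian integration by parts,
$$v\cdot G\nu'=(\nu\cdot\nu')\,\mathbb E\varphi'(\alpha x+Z)+O(\varepsilon s). \tag{13}$$

Suppose first that $\hat s<s_*$. Since $\varphi_0$ is even and $\mathbb Ex=0$, Taylor expansion of (12) and (13) gives
$$v\cdot\xi=\tfrac12\mu_3\,\mathbb E\varphi_0''(Z)\,s+O(\varepsilon s+s^{3/2}),\qquad |v|^2=1+O(\sqrt s),\qquad v\cdot G\nu'=O(s).$$
Let $\xi_{\rm odd}=\sum_{i\text{ odd}}c_ib_i$. Since $s+h\le Cs$, the definition of $R$ shows that $|R-\xi_{\rm odd}|\le Cs^{3/2}$. By (9), $R=s\xi+\sum_{i\text{ odd}}\tau_i\zeta_i$. Taking $\nu'$ parallel to $(\tau_i)_{i\text{ odd}}$, we deduce that $v\cdot\xi_{\rm odd}=O(s^{3/2})$.

The vector $v$ lies in the span of $b_1,\dots,b_j$, so
$$v\cdot(\xi-\xi_{\rm odd})=\sum_{i\le j,\ i\text{ even}}c_i\,(v\cdot b_i).$$
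Using $\tau_i^2\ge c_i^2$ and Cauchy–Schwarz, the new value of $h$ satisfies
$$h\ge\frac{\big(v\cdot(\xi-\xi_{\rm odd})\big)^2}{|v|^2}\ge\big(\tfrac12\mu_3\,\mathbb E\varphi_0''(Z)\big)^2s^2\,\big(1-C\varepsilon-C\sqrt s\big).$$
On the other hand, $H(q_s)=\gamma_cs^2(1+O(s))$. By (5) we can fix $s_*$ and $\eta$ so that $q_h\ge(1+3\eta)q_s$ for all small $\varepsilon$.

Suppose now that $\hat s\ge s_*$. Then (12) gives
$$\omega_j\ge(v\cdot\xi)^2/|v|^2\ge F(s)-C\varepsilon\ge\Psi(q_s)-C\varepsilon .$$
If $q_s\ge q''$, the branch stops. Otherwise $q_s$ lies in a compact subset of $(0,q_c)$, on which $\Psi(q_s)-q_s\ge c'>0$. By (2) and (7), the new value of $h$ is at least $H(q_s)+c'/2$. After decreasing $\eta$ if necessary, independently of $\varepsilon$, we again have $q_h\ge(1+3\eta)q_s$. ∎

**Proof of Theorem 1.** Since $q_s$ starts above $N^{-1/3}$ and grows geometrically, the branch stops within $J$ steps. At that step the list receives the normalization of a vector within $C\varepsilon$ of $\sum_{i\le j}c_ib_i$. Its squared overlap with $\xi$ is at least $q'-C\varepsilon$.

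It remains to select a candidate. Set aside $T'=\lceil C'(\delta^3N+\log N)\rceil$ samples, and build the list from the others. This changes $r$ and $\gamma_c$ by $O(T'/N)$. For any fixed $C'$, if $\delta_0$ is small, the new distance to the threshold is at most $2\delta+O(\log N/N)$. The logarithm of the size of the list is thus at most $C(\delta^3N+\log N)$, with $C$ independent of $C'$.

Along a candidate $v$, the empirical variance of the reserved samples is distributed as $\big(1+(\gamma-1)(v\cdot\xi)^2\big)\chi^2_{T'}/T'$. For large $C'$, a union bound shows that all these variances are within $\varepsilon$ of their means, with probability tending to one. The candidate with the largest empirical variance then has squared overlap at least $q'-C\varepsilon\ge q$. ∎

## Low-degree bound in the weak signal regime

We now prove Theorem 2. Let $B$ be the density (1), normalized with respect to the uniform law on the sphere. Given $\Lambda$, the matrix $O$ is Haar distributed in the uniform model. In the model with prior $\mu$ it has density $L(O)=\mathbb E_\xi B(O^\top\xi)$.

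Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. For $2\le\ell\le N$ its dimension satisfies $(N/\ell)^\ell\le d_\ell\le(CN/\ell)^\ell$. Let $B_\ell$ be the component of $B$ in $\mathcal H_\ell$, and let $\Xi_\ell\in\mathcal H_\ell$ represent the linear form $\psi\mapsto\mathbb E\psi(\xi)$. Norms are taken in $L^2$ of the uniform law or of Haar measure.

The function $L_\ell(O)=\mathbb E_\xi B_\ell(O^\top\xi)$ is a matrix coefficient of the irreducible representation $\mathcal H_\ell$. By Schur orthogonality the $L_\ell$ are orthogonal, and
$$\|L_\ell\|^2=\|B_\ell\|^2\,\|\Xi_\ell\|^2/d_\ell . \tag{14}$$
The representation $\mathcal H_\ell$ does not occur in $(\mathbb R^N)^{\otimes k}$ for $k<\ell$. Hence $L_\ell$ is orthogonal to polynomials of degree less than $\ell$. Also $L_0=1$, and $B_\ell=0$ for odd $\ell$. By Cauchy–Schwarz it suffices to show that $\sum\|L_\ell\|^2\to0$, where the sum runs over even $\ell$ with $2\le\ell\le c\,\delta^3N$.

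For a homogeneous harmonic polynomial $\psi(y)=\sum_{|\alpha|=\ell}\psi_\alpha y^\alpha$, with $\ell\le N$, we use the standard identity
$$\sum_\alpha\psi_\alpha^2\,\alpha!=N(N+2)\cdots(N+2\ell-2)\,\|\psi\|^2\le(3N)^\ell\|\psi\|^2. \tag{15}$$

*The overlaps.* By (3), $g(z)=\theta/r$ at $z=\lambda_++\delta^2/(\gamma-1)$. Apply Lemma 1(a) with $\kappa_0=\delta^2/(4(\gamma-1))$. With probability tending to one there is a point $z$, with $z-\lambda_+\asymp\delta^2$, at which the matrix $\Sigma=(\theta T)^{-1}(z-\Lambda)^{-1}$ is positive and has trace one. It satisfies
$$\|\Sigma\|_F^2\asymp\frac1{\delta N},\qquad\|\Sigma\|\le\frac C{\delta^2N}.$$

Given $\Lambda$, the vector $w$ has the law of $X\sim\mathcal N(0,\Sigma)$ conditioned on $|X|=1$. Let $\pi$ be the density of $|X|^2$, a variable of mean one. Put $k=\|\Sigma\|_F^2/\|\Sigma\|^2\ge c\,\delta^3N\to\infty$.

The characteristic function of $(|X|^2-1)/\|\Sigma\|_F$ tends to $e^{-t^2}$, and its modulus is at most $(1+4t^2/k)^{-k/4}$. Fourier inversion gives $\sup\pi\le2\pi(1)$ for large $N$, where $2\pi(1)$ means twice the value of the density at one.

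Weighting the law of $X$ by a monomial $X^\alpha$ with even exponents convolves $\pi$ with a probability measure. Therefore $\mathbb E[w^\alpha\mid\Lambda]\le2\,\mathbb EX^\alpha$. For the other monomials both sides vanish. With an independent copy $X'$ of $X$, and $\ell\le\delta^3N$,
$$\sum_{|\alpha|=\ell}\frac{\mathbb E[w^\alpha\mid\Lambda]^2}{\alpha!}\le\frac4{\ell!}\,\mathbb E(X\cdot X')^\ell\le\frac{C^\ell}{\ell!}\big(\sqrt\ell\,\|\Sigma\|_F+\ell\|\Sigma\|\big)^\ell\le\frac1{\ell!}\Big(\frac{C\ell}{\delta N}\Big)^{\ell/2}.$$
The middle inequality is Bernstein's moment bound. With (15) and Cauchy–Schwarz we obtain
$$\|B_\ell\|^2\le\big(CN/(\delta\ell)\big)^{\ell/2}. \tag{16}$$

*The prior.* Let $\|\psi\|=1$, and put $t_1=(\ell/N)^{1/3}$, which is small. For $x\neq0$,
$$\psi(\xi)=\frac{\psi(x)}{\Gamma(\ell/2)}\int_0^\infty t^{\ell/2-1}e^{-t|x|^2}\,dt .$$
We have $\sup|\psi|\le\sqrt{d_\ell}$ on the sphere, and $\mathbb P(|x|^2<N/2)\le e^{-cN}$. Cutting the integral at $t_1$ therefore changes its expectation by at most
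$$\sqrt{d_\ell}\,\big(e^{-cN}+2^{\ell/2}e^{-t_1N/4}\big)\le1 .$$

For $t\le t_1$, let $\mathbb E_t$ refer to independent coordinates with law proportional to $e^{-tx^2}\mu(dx)$. Let $m_k$ be the mean under this law of the $k$-th monic Hermite polynomial with variance parameter $\mathbb E_tx^2$. Then $m_1=O(t)$ and $m_2=0$. Since $\mu$ has bounded support, $m_k^2/k!\le C^k$.

A harmonic polynomial is unchanged when its monomials are replaced by the corresponding products of Hermite polynomials. Thus $\mathbb E_t\psi(x)=\sum_\alpha\psi_\alpha\prod_im_{\alpha_i}$. By (15), Cauchy–Schwarz, and evaluation of the generating function at $t_1$,
$$\big(\mathbb E_t\psi(x)\big)^2\le(3N)^\ell\,t_1^{-\ell}\Big(\sum_{k\ge0}\frac{m_k^2\,t_1^k}{k!}\Big)^N\le(3N)^\ell\,t_1^{-\ell}e^{C\ell}.$$
The last step uses that the sum is at most $1+Ct_1^3$.

Finally, $\mathbb Ee^{-t|x|^2}\le e^{-tN/2}$ for $t\le t_1$, so the integral over $t$ contributes a factor at most $(2/N)^{\ell/2}$. We obtain
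$$\|\Xi_\ell\|^2\le(CN/\ell)^{\ell/3}. \tag{17}$$

Combining (14), (16) and (17),
$$\|L_\ell\|^2\le\Big(\frac{C\ell}{\delta^3N}\Big)^{\ell/6}.$$
Each term tends to zero. For small $c$ it is at most $2^{-\ell}$ throughout the range of summation. The sum tends to zero, which proves Theorem 2. ∎

Under the hypotheses of both theorems, the two models can be told apart in time $N^Ce^{C\delta^3N}$. In the uniform model the posterior second moment of $\xi$ has operator norm at most $2\|\Sigma\|\to0$, so every estimator has vanishing overlap. It is then enough to measure the variance along the output of Theorem 1 on $\lceil\log N\rceil$ further reserved samples.

## Conclusions

For bounded priors with $\mu_3^2>2\gamma_c$, and close enough to the threshold, the search over all overlaps proposed in [1] can be confined to $O(\delta^3N+\log N)$ eigenvectors. The mechanism is a balance between two effects. The prior turns a small squared overlap $q$ into new information of strength $\mu_3^2q^2/2$. The divergence of $W^2$ at the edge turns information of strength $h$ into a squared overlap $\sqrt{h/\gamma_c}$. Each round thus multiplies $q$ by about $\sqrt{\mu_3^2/(2\gamma_c)}$, as long as $\delta\ll q\ll1$.

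When $\mu_3^2<2\gamma_c$, and in particular for symmetric priors, this factor is smaller than one and our method does not apply. We have not proved that every subexponential algorithm fails in that case. It would be interesting to treat the borderline case $\mu_3^2=2\gamma_c$, and to determine the best constant in front of $\delta^3N$.

## Appendix: proof of Lemma 1

Write $\hat{\mathbf C}=\mathbf C^{1/2}\hat{\mathbf C}_0\mathbf C^{1/2}$, where $\hat{\mathbf C}_0$ is a white Wishart matrix independent of $\xi$. We first treat $\hat{\mathbf C}_0$ by the loop equation method, used for optimal local laws in [19]. Its eigenvalues have density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(T-N-1)/2}e^{-T\lambda_i/2}.$$

Fix $\kappa$ on the grid, to which we add the point $\kappa_0/2$. Put $K_\kappa=N\kappa^{3/2}$ and $z=\lambda_++\kappa+i\varepsilon\kappa$. Define
$$\phi_j=\frac1{z-\lambda_j},\qquad g_N=\frac1N\sum_j\phi_j,\qquad Q=rzg_N^2+(1-r-z)g_N+1 .$$
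Integration by parts against the vector field $(\lambda_j\phi_j\bar Q)_j$ gives
$$NT\,\mathbb E|Q|^2=-\mathbb E\Big[\bar Q\sum_j(z\phi_j^2-\phi_j)+2\sum_j\lambda_j\phi_j\,\partial_j\bar Q\Big]. \tag{18}$$

Let $y=|Q|/\kappa$. The two roots of (3) are $g$ and $\tilde g=1/(rzg)$, and they are at distance $\asymp\sqrt\kappa$ from each other. As $Q=rz(g_N-g)(g_N-\tilde g)$, we have $|g_N-g|\le C\sqrt\kappa\,(1+\sqrt y)$. It follows that
$$\sum_j|\phi_j|^2=\frac{N|\operatorname{Im}g_N|}{\varepsilon\kappa}\le C_\varepsilon N\kappa^{-1/2}(1+\sqrt y),\qquad |\partial_jQ|\le\frac{C\sqrt\kappa\,(1+\sqrt y)}N|\phi_j|^2 .$$
We also have $|\lambda_j\phi_j|\le C_\varepsilon/\kappa$. Inserting these bounds in (18),
$$\mathbb Ey^2\le C_\varepsilon\,\mathbb E\Big[\frac{(1+\sqrt y)y}{K_\kappa}+\frac{(1+\sqrt y)^2}{K_\kappa^2}\Big]\le\frac{C_\varepsilon(1+\mathbb Ey^2)}{K_\kappa}.$$
Thus $\mathbb Ey^2\le C_\varepsilon/K_\kappa$ for large $N$.

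Since $\sum_\kappa1/K_\kappa\to0$, with probability tending to one $g_N$ is within $\varepsilon^2\sqrt\kappa$ of one of the two roots, at every grid point. We have $\operatorname{Im}g_N<0$. On the other hand, $zg=1+\int\lambda\rho(\lambda)\,d\lambda/(z-\lambda)$ implies $\operatorname{Im}\tilde g\ge c\,\varepsilon\sqrt\kappa$. Therefore $|g_N-g|\le\varepsilon^2\sqrt\kappa$.

The largest eigenvalue of $\hat{\mathbf C}_0$ is $\lambda_++O_{\mathbb P}(N^{-2/3})$ [20]. So it is smaller than $\lambda_++\kappa_0/4$ with probability tending to one. From now on let $z=\lambda_++\kappa$ be real. The real and imaginary parts of the previous estimate give
$$\tfrac1N\operatorname{tr}(z-\hat{\mathbf C}_0)^{-1}=g(z)+O(\varepsilon\sqrt\kappa),\qquad \tfrac1N\operatorname{tr}(z-\hat{\mathbf C}_0)^{-2}=(1+O(\varepsilon))|g'(z)| . \tag{19}$$

Put $\mathcal G(z)=\xi^\top(z-\hat{\mathbf C}_0)^{-1}\xi$. Given the eigenvalues, $\xi$ is uniform on the sphere in the eigenbasis of $\hat{\mathbf C}_0$. The conditional means of $\mathcal G$ and $-\mathcal G'$ are thus the traces in (19). Their conditional variances are at most $C\kappa/K_\kappa$ and $C/(\kappa K_\kappa)$. By Chebyshev's inequality, with probability tending to one and on the whole grid,
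$$\mathcal G=g+O(\varepsilon\sqrt\kappa),\qquad\mathcal G'=(1+O(\varepsilon))g' . \tag{20}$$

We now restore the spike, using
$$z-\hat{\mathbf C}=\mathbf C^{1/2}\big(z-\hat{\mathbf C}_0-\theta z\,\xi\xi^\top\big)\mathbf C^{1/2}.$$
We have $\theta\le\theta_c=\sqrt r/\gamma_c$ and $1-\theta_czg(z)\asymp\sqrt\kappa$. By (20), $1-\theta z\mathcal G>0$ at $\kappa=\kappa_0/2$. Hence every eigenvalue of $\hat{\mathbf C}$ is smaller than $\lambda_++\kappa_0/2$.

The eigenvalues of $\hat{\mathbf C}$ and $\hat{\mathbf C}_0$ interlace, because the corresponding $T\times T$ Gram matrices differ by a positive matrix of rank one. The traces in (19) therefore change by at most $2/(N\kappa)$ and $4/(N\kappa^2)$. This proves (a).

Finally, the Sherman–Morrison formula and its derivative give
$$w^\top Dw=\frac{\mathcal G}{\gamma(1-\theta z\mathcal G)},\qquad w^\top D^2w=-\frac{\mathcal G'+\theta\mathcal G^2}{\gamma(1-\theta z\mathcal G)^2}.$$
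When $(\gamma,\theta,\mathcal G)$ is replaced by $(\gamma_c,\theta_c,g)$, equation (3) shows that these expressions equal $M$ and $-M'$. In particular $|g'+\theta_cg^2|\asymp\kappa^{-1/2}$. If $\delta\le\varepsilon\sqrt{\kappa_0}$, then by (20) the replacement changes each numerator and each denominator by a factor $1+O(\varepsilon)$. This proves (b). ∎
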